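# Waiting for Universal Envy-Freeness in Multi-Apartment Rent Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-apartment rent division, a solution is *universal envy-free* if no roommate would rather have another room in any apartment on the list. Procaccia, Schiffer and Zhang showed that $n$ roommates with i.i.d. continuous values who keep adding apartments almost surely reach such a solution. We ask how long this takes. Suppose values are uniform on $[0,1]$ and the search starts from $m_0\ge2$ apartments. We show that the final length $T$ of the list has infinite expectation for every $n\ge3$, and that the typical wait is doubly exponential in $n$. Precisely, with $\theta_n=\frac ne\cdot\frac{n!}{n^n}$, the variable $\theta_n\ln(T/m_0)$ converges to a standard exponential as $n\to\infty$. We also study the probability that a long list admits a solution, for which the known upper bound is close to $1$. For every continuous distribution on $[0,1]$, this probability is eventually at most $12n\cdot n!/n^n$. If the distribution has a power-law upper tail, it converges as the list grows, and its limit is $(1+o(1))\theta_n$ as $n\to\infty$.

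## 1 Introduction

Roommates with quasi-linear utilities can always divide the rooms and rent of one apartment without envy (Svensson, 1983; Gal et al., 2017). Procaccia, Schiffer and Zhang (2025), henceforth PSZ, extended the problem to a group that must also choose its apartment from a list. The direct analogue of envy-freeness is then *universal envy-freeness*: every room on the list gets a price, and each player likes her room in the chosen apartment at least as much as any other.

Such a solution need not exist. PSZ prove, however, that a group with random values that adds apartments one at a time will almost surely find one, and they read this as a reason to persevere. The length of the search is not obvious, because a longer list can make matters worse.

**Example 1.1.** Two players view three apartments, each with rent $1$.

| | $r_{11}$ | $r_{12}$ | $r_{21}$ | $r_{22}$ | $r_{31}$ | $r_{32}$ |
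|---|---|---|---|---|---|---|
| Player 1 | 0.8 | 0 | 0.9 | 0.9 | 0 | 0 |
| Player 2 | 0 | 0.8 | 0 | 0 | 0.9 | 0.9 |

After two viewings, they can take apartment 1 at prices $(0.4,0.6)$ and price apartment 2 evenly, and nobody is envious. After the third, each player sees a room with utility at least $0.4$, whatever the prices. No apartment offers total utility above $0.6$, so no solution remains.

Here two apartments that the group would never rent together rule out the one it would. Each viewing supplies a new candidate, but it also raises the standard that later candidates must meet. How long must the group persevere?

### 1.1 Our Contributions

Throughout, values are i.i.d. from a continuous distribution on $[0,1]$, and

$$p=\frac{n!}{n^n},\qquad \theta_n=\frac{np}{e}\sim\sqrt{2\pi}\,n^{3/2}e^{-n-1}.$$

Our main result is the limit law of the waiting time $T$ (Theorem 4.1). For uniform values and any starting length $m_0\ge2$, the variable $\theta_n\ln(T/m_0)$ is asymptotically standard exponential as $n\to\infty$. For fixed $m_0$ this gives

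$$\ln\ln T=n-\tfrac32\ln n+O_P(1).$$

The same limit law holds for every distribution with a power-law upper tail, provided $m_0$ is large enough in terms of $n$ and the distribution. Small groups are affected too: for uniform values, $\mathbb ET=\infty$ for every $n\ge3$ (Theorem 4.3).

Along the way we estimate the probability that a long list has a solution. PSZ bound it below by $p$, while the upper bound from their proof exceeds $1-n^{-n^2}$. We prove an upper bound of $12np$ for every continuous distribution and all sufficiently long lists (Theorem 3.4). For power-law tails, the limiting probability is $(1+o(1))np/e$ (Theorem 3.5). The general upper bound is therefore optimal up to its constant.

### 1.2 Related Work

The closest work is that of PSZ, whose Theorem 3.3 and Corollary 3.4 (arXiv version) are the results described above. We know of no later improvement of their bounds and no earlier study of the waiting time. We use their idea of giving every room to the player who values it most.

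The existence of fair allocations in random instances has been studied for indivisible goods (Dickerson et al., 2014; Manurangsi and Suksompong, 2021), recently also with subsidies (Wu, 2026). Hassidim and Romm (2014) study prices in a single random assignment market. These papers do not involve a choice among alternatives that are themselves objects of envy.

Several of our tools come from elsewhere. Lemma 3.3 uses the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). The constant $1/e$ comes from a random linear program resembling the perceptron problem of Gardner (1988). We analyze its Gaussian version by the comparison method of Gordon (1988), Stojnic (2013) and Thrampoulidis et al. (2014). To pass to our multinomial constraints, we adapt the row replacement of Hu and Lu (2023) and the polynomial approximation of Montanari and Saeed (2022). We also use the small-ball method of Mendelson (2015). For short lists we rely on the random assignment problem (Lazarus, 1993; Talagrand, 1995; Aldous, 2001).

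## 2 Model

There are $n\ge2$ players and an infinite sequence of apartments. Apartment $j$ has rooms $r_{j1},\dots,r_{jn}$ and rent $R$. The values $V_i(r_{jk})$ are i.i.d. from a continuous distribution $\mathcal D$ on $[0,1]$. A *solution* for a finite list $S$ consists of a chosen apartment $j^*\in S$, a bijection $A$ from the players to its rooms, and real prices $P$ summing to $R$ in each apartment of $S$.

**Definition 2.1 (PSZ).** A solution is **universal envy-free (UEF)** if $V_i(A(i))-P(A(i))\ge V_i(r_{jk})-P(r_{jk})$ for all $i,k\in[n]$ and $j\in S$. In this case we say that $j^*$ **wins** in $S$.

Let $E_m$ be the event that some apartment wins in $[m]$. Given $m_0\ge2$, the *waiting time* is $T=\min\{m\ge m_0:E_m\text{ holds}\}$.

Let $\bar v$ be the top of the support of $\mathcal D$. We work with the *costs* $c_{ijk}=\bar v-V_i(r_{jk})$, whose distribution function we denote by $G$.

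**Definition 2.2.** $\mathcal D$ has a **power tail** if $G(y)\sim ay^\alpha$ as $y\downarrow0$, for some $a,\alpha>0$.

Examples include the uniform, beta and truncated normal distributions.

Let $C_j$ be the least total cost of a bijective assignment in apartment $j$. Let $I_{jk}$ be the player with the least cost for $r_{jk}$, and define

$$X_j=\sum_k\min_ic_{ijk},\qquad \xi_j=\sum_k\mathbf e_{I_{jk}}-\mathbf 1 .$$

Up to sign and an additive constant, $X_j$ is the maximum unbalanced welfare of PSZ. We write $F$ for its distribution function.

The *type* $\xi_j$ is a centered multinomial vector in $\mathcal U=\{u\in\mathbb R^n:\sum_iu_i=0\}$. By symmetry it is independent of $X_j$. An apartment is *balanced* if $\xi_j=0$, which has probability $p$. Always $C_j\ge X_j$, with equality for balanced apartments.

We drop the index $j$ for a generic apartment. Norms are Euclidean unless marked, and "w.h.p." means with probability tending to $1$.

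## 3 Probability of Universal Envy-Freeness

### 3.1 Winning Apartments

We begin by eliminating prices. For $u\in\mathcal U$, let

$$g_j(u)=\sum_k\min_i(c_{ijk}+u_i).$$

Evaluating at an optimal assignment, or at the players $I_{jk}$, gives $g_j(u)\le C_j$ and $g_j(u)\le X_j+\langle u,\xi_j\rangle$. Proofs omitted from this section are in Appendices A and B.

**Lemma 3.1.** *Apartment $j^*\in S$ wins in $S$ if and only if some $u\in\mathcal U$ satisfies $g_j(u)\ge C_{j^*}$ for all $j\in S$. One can then take $\|u\|_\infty\le1$.*

A winner therefore minimizes $C_j$, so it is almost surely unique. It also wins in every sublist that contains it. Let $W_m$ be the event that apartment $m$ wins in $[m]$, and let $\rho_m$ be the conditional probability of $W_{m+1}$ given the first $m$ apartments. Exchangeability and the sublist property give

$$\Pr(E_m)=m\Pr(W_m)=m\,\mathbb E\rho_{m-1},\qquad \{T\le M\}=E_{m_0}\cup\bigcup_{m_0<m\le M}W_m\quad(M\ge m_0). \tag{1}$$

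The next definition captures the standard that a list sets for a newcomer.

**Definition 3.2.** The **bar** $H(S)$ is the largest $h\le2n$ for which some $u\in\mathcal U$ with $\|u\|_\infty\le1$ satisfies

$$h\le X_j+\langle u,\xi_j\rangle\qquad\text{for all }j\in S.$$

Let $u(S)$ be the lexicographically largest maximizer. Write $H_m=H([m])$ and $u^m=u([m])$.

The bar is nonnegative, and it can only decrease as the list grows. By Lemma 3.1,

$$j\text{ wins in }S\ \Longrightarrow\ C_j\le H(S')\text{ for all }S'\subseteq S. \tag{2}$$

### 3.2 Arbitrary Continuous Distributions

Only $n$ apartments are needed to determine the bar. This places it among the $O(n)$ smallest values of $X_j$, in the following sense.

**Lemma 3.3.** *For all $m\ge1$, $\mathbb EF(H_m)\le11n/(m+1)$ and $\mathbb EF(H_m)^2\le242n^2/m^2$.*

**Theorem 3.4.** *For every continuous $\mathcal D$ and $n\ge2$, we have $\Pr(E_m)\le12np$ for all sufficiently large $m$. Hence, for all sufficiently large $m_0$ and all $t\ge1$,*

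$$\Pr(T\le tm_0)\le12np\,(1+\ln t).$$

*Proof.* Let $G_n$ be the distribution function of a sum of $n$ independent costs $c_1,\dots,c_n$. Summing over the $n^n$ choices of least-cost players gives

$$F(y)=n^n\,\mathbb E\Big[\prod_k(1-G(c_k))^{n-1};\ \sum_kc_k\le y\Big]. \tag{3}$$

This formula and a union bound over assignments imply, whenever $G(y)<1$,

$$(1-G(y))^{n^2}n^nG_n(y)\le F(y)\le n^nG_n(y),\qquad \Pr(C\le y)\le n!\,G_n(y)\le\frac{pF(y)}{(1-G(y))^{n^2}}. \tag{4}$$

Choose $\eta>0$ with $(1-G(\eta))^{-n^2}\le1.05$. One balanced apartment with $X_j\le\eta$ forces $H_m\le\eta$. Thus (1), (2), (4) and Lemma 3.3 give

$$\Pr(E_{m+1})\le(m+1)(1-pF(\eta))^m+1.05\cdot11np .$$

The first term tends to $0$, which proves the first claim. The second follows from (1). ∎

### 3.3 Power Tails

**Theorem 3.5.** *If $\mathcal D$ has a power tail, then $\lim_{m\to\infty}\Pr(E_m)$ exists for every $n\ge2$, and it equals $(1+o(1))\theta_n$ as $n\to\infty$.*

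The constant comes from the following linear program, which is a rescaled version of the bar. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process independent of the types. For $\beta>0$, put

$$a_j=\beta\big((\Gamma_j/n)^{1/\beta}-1\big),\qquad h_{n,m}=\sup_{u\in\mathcal U}\min_{j\le m}\big(a_j+\langle u,\xi_j\rangle\big).$$

**Lemma 3.6.** *If $n$, $m/n$ and $\beta$ tend to infinity, then $h_{n,m}\to-1$ in probability.*

*Proof sketch.* We have $a_j\approx\ln(j/n)$. For Gaussian types, comparison inequalities say that level $y$ is approximately feasible when some $r\ge0$ satisfies

$$r^2\ge\int_0^\infty\mathbb E(y-\ln t+rZ)_+^2\,dt=2e^{y+r^2/2},\qquad Z\sim N(0,1).$$

The largest such $y$ is $-1$, attained at $r^2=2$. Appendix B justifies the Gaussian replacement and passes from approximate to exact feasibility. ∎

Late in the search, a newcomer wins essentially when it is balanced and clears the bar. Lemma 3.6 gives $F(H_m)\approx n/(em)$, and so determines the rate at which winners arrive.

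**Lemma 3.7.** *If $\mathcal D$ has a power tail, there are integers $m_1=m_1(n,\mathcal D)\ge n^2$ such that*

$$\sup_{m\ge m_1}\mathbb E\Big|\frac{m\rho_m}{\theta_n}-1\Big|\longrightarrow0\qquad(n\to\infty).$$

*For uniform values one can take $m_1=\lceil e^{n^3}\rceil$.*

## 4 Waiting Time

### 4.1 Limit Law

**Theorem 4.1.** *Let $m_0=m_0(n)$. Suppose either that $\mathcal D$ is uniform on $[0,1]$ and $m_0\ge2$, or that $\mathcal D$ has a power tail and $m_0>m_1(n,\mathcal D)$. Then for every $s>0$,*

$$\Pr\big(\theta_n\ln(T/m_0)>s\big)\longrightarrow e^{-s}\qquad(n\to\infty).$$

Lemma 3.7 describes long lists. To start from two apartments, we must also rule out early success.

**Lemma 4.2.** *For uniform values, w.h.p. as $n\to\infty$, none of the events $E_m$ with $2\le m\le\lceil e^{n^3}\rceil$ occurs.*

*Proof sketch.* Pool the rooms of two apartments and give each player two of them. A winner can cost at most half as much as this pooled assignment, and that half is at most about $1.52$. A typical apartment costs about $\pi^2/6>1.64$. Larger pools cover $m\le n^2$, and Lemma 3.3 covers the remaining range. The full argument is in Appendix C.1. ∎

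*Proof of Theorem 4.1.* Let $m'=\max(m_0,m_1)$ and $M=\lfloor m_0e^{s/\theta_n}\rfloor$. We first note that $T>m'$ w.h.p. If $m_0\le m_1$, this is Lemma 4.2. Otherwise $\Pr(E_{m_0})=O(\theta_n)$ by (1) and Lemma 3.7.

In both cases $\theta_n\ln(m'/m_0)\to0$, so Lemma 3.7 gives

$$\sum_{m'\le m<M}\rho_m\to s\quad\text{in }L^1 .$$

By (2), $\rho_m\le F(H_{m'})$ for all $m\ge m'$. This upper bound tends to $0$ in probability by Lemma 3.3.

Consider the products

$$\prod_{m'\le m<k}\frac{\mathbf 1[W_{m+1}\text{ fails}]}{1-\rho_m},$$

stopped at the first $k$ with $\rho_k>1/2$ or $\sum_{m'\le m\le k}\rho_m>s+1$. They form a martingale with mean $1$, bounded by $e^{2(s+1)}$. W.h.p. it is not stopped before time $M$. Its value at $M$ is then $e^s+o_P(1)$ times the indicator that none of $W_{m'+1},\dots,W_M$ occurs. That event therefore has probability tending to $e^{-s}$, and (1) completes the proof. ∎

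### 4.2 Expected Wait

The next result applies to a group of fixed size.

**Theorem 4.3.** *Let values be uniform on $[0,1]$, and fix $n\ge3$ and $m_0\ge2$. For every $\gamma>np/(1-p)$, we have $\Pr(T>M)=\Omega(M^{-\gamma})$. Since $np/(1-p)\le6/7$, it follows that $\mathbb ET=\infty$.*

*Proof sketch.* Reveal the unbalanced apartments first. The bar that they set limits the rate of balanced winners to about $np/((1-p)m)$. Jensen's inequality turns this into a polynomial lower bound on the probability of seeing no winner. See Appendix C.2. ∎

## 5 Discussion

### 5.1 Limitations

Our results concern independent values and exact envy-freeness. If envy $\varepsilon>0$ is tolerated, equal prices suffice as soon as some apartment has an assignment with every cost at most $\varepsilon$. The wait is then at most geometric. Also, Theorem 4.1 is asymptotic in $n$: a small group may well succeed quickly, even when its expected wait is infinite.

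### 5.2 Extensions

We have not determined whether $\mathbb ET$ is finite for two players with uniform values. Nor do we know whether Theorem 4.1 holds from $m_0=2$ for every power tail. It would also be interesting to find how the wait depends on a tolerance $\varepsilon$ that shrinks with $n$.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

Take a UEF solution whose assignment has cost $C'\ge C_{j^*}$. Let the utilities be $U_i$, with mean $\bar U=\bar v-(C'+R)/n$, and put $u_i=U_i-\bar U$. Absence of envy says that

$$P(r_{jk})\ge\max_i(\bar v-c_{ijk}-U_i).$$

Summing over $k$ gives $R\ge C'+R-g_j(u)$, so $g_j(u)\ge C_{j^*}$. Envy-freeness inside $j^*$ gives $U_i\ge U_l-1$ for all $i,l$, so $\|u\|_\infty\le1$.

Conversely, given $u$, set

$$U_i=u_i+\bar v-(C_{j^*}+R)/n,\qquad P(r_{jk})=\max_i(\bar v-c_{ijk}-U_i).$$

The prices in apartment $j$ sum to $R+C_{j^*}-g_j(u)\le R$. Raise them, if necessary, until they sum to $R$. No room gives player $i$ utility above $U_i$. A least-cost assignment in $j^*$ has total utility $n\bar v-C_{j^*}-R=\sum_iU_i$, so it gives each player exactly $U_i$. The solution is UEF. ∎

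### A.2 Proof of Lemma 3.3

For a unit vector $u\in\mathcal U$, the variable $Y=\langle u,\xi\rangle$ is a sum of $n$ independent, uniformly chosen coordinates of $u$. Thus $\mathbb EY=0$, $\mathbb EY^2=1$ and $\mathbb EY^4\le4$. Hölder's inequality gives $\mathbb E|Y|\ge1/2$, and then

$$\mathbb EY_-\ge1/4,\qquad \Pr(Y<0)\ge2^{-10/3}>1/11. \tag{5}$$

Say that apartment $j$ *violates* $S$ if $X_j+\langle u(S),\xi_j\rangle<H(S)$. Let $v_m$ be the conditional probability that apartment $m+1$ violates $[m]$. By (5) and the independence of $X$ and $\xi$, we have $v_m\ge F(H_m)/11$.

Consider the points $(h,u)$ with $h\le2n$ and $\|u\|_\infty\le1$ that are lexicographically larger than $(H(S),u(S))$. They form a convex set in the $n$-dimensional space $\mathbb R\times\mathcal U$, and this set misses the intersection of the constraints from $S$. By Helly's theorem, some sublist $B(S)$ of size at most $n$ has the same optimum as $S$.

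If $j\in S$ violates $S\setminus\{j\}$, then $j\in B(S)$. Exchangeability gives $\mathbb Ev_m\le n/(m+1)$.

If $j,j'\in S$ both violate $S\setminus\{j,j'\}$, then one of them, say $j$, lies in $B(S)$, and the other lies in $B(S\setminus\{j\})$. There are at most $n^2$ such pairs, so $\mathbb Ev_m^2\le n^2/\binom{m+2}2$. Both claims follow. ∎

### A.3 Proofs of Lemma 3.7 and Theorem 3.5

Let $\beta=\alpha n$. Comparing $G$ with $(1\pm\varepsilon)ay^\alpha$ near $0$ and using (4) shows that, for fixed $n$, $F(y)\sim Ky^\beta$ as $y\downarrow0$, where $K=K(n,\mathcal D)>0$. Let $x=x(n,m)$ be the least solution of

$$F(x)=m^{-1+1/(4n)}.$$

Call a sequence of pairs $(n,m)$ with $m\to\infty$ *late* if the following three quantities tend to $0$:

$$\text{(a)}\ \sup_{0<y\le3nx}\Big|\frac{F(y)}{Ky^\beta}-1\Big|,\qquad \text{(b)}\ mF(3nx)\,n^2G(4nx),\qquad \text{(c)}\ \frac{m^2n^2}{p}\exp\big(-\tfrac12pm^{1/(4n)}\big).$$

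Since $mF(3nx)\ge1$, condition (b) implies $n^2G(4nx)\to0$, and hence $x\to0$.

**Step 1: Late sequences.** For fixed $n$, letting $m\to\infty$ gives a late sequence. Conditions (a) and (c) are immediate, and (b) has order $m^{1/(4n)-1/n+1/(4n^2)}$. We can therefore choose $m_1\ge n^2$ so that all three quantities are at most $1/n$ for $m\ge m_1$.

For uniform values, we check that $n\to\infty$ with $\ln m\ge n^3$ is late. Here $K=1/p$, and (4) reads $(1-y)^{n^2}\le F(y)/(Ky^n)\le1$ for $0<y<1$. Hence $x\le m^{-3/(4n)}$ for large $n$, and (a) follows. Quantity (b) is at most $8n^3(3n)^nm^{-1/(2n)}\to0$. Finally, $pm^{1/(4n)}\ge m^{1/(8n)}$ and $m^{1/(8n)}/\ln m\to\infty$, which gives (c).

From now on, we work along a late sequence.

**Step 2: Two likely events.** Let $\mathcal A$ be the event that each vector $\mathbf e_i-\mathbf e_l$, $i\ne l$, is the type of some apartment $j\le m$ with $X_j\le x$. Each such type has probability $p/2$, so (c) gives $\Pr(\mathcal A^c)=o(p/m^2)$.

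On $\mathcal A$, the constraints of these apartments alone force every feasible $(h,u)$ with $h\ge0$ to satisfy

$$h\le x,\qquad |u_i-u_l|\le x,\qquad \|u\|_\infty\le x,\qquad |\langle u,\xi\rangle|\le nx\ \text{ for all types }\xi. \tag{6}$$

Call an apartment *separated* if all its costs other than the room minima exceed $4nx$. Given the room minima and the players who attain them, separation fails with probability at most $n^2G(4nx)$. Let $\mathcal B$ be the event that every $j\le m$ with $X_j\le3nx$ is separated. By (b), $\mathcal B$ holds w.h.p.

**Step 3: From the bar to the winning rate.** On $\mathcal A$, (2), (4) and (6) give $\rho_m\le(1+o(1))pF(H_m)$.

On $\mathcal A\cap\mathcal B$, we have $g_j(u^m)\ge H_m$ for every $j\le m$. Indeed, if $X_j\le3nx$, then separation and (6) give $g_j(u^m)=X_j+\langle u^m,\xi_j\rangle$. Otherwise $g_j(u^m)\ge X_j-nx>H_m$.

A balanced, separated newcomer with $X_{m+1}\le H_m$ has $g_{m+1}(u^m)=X_{m+1}=C_{m+1}$, so it wins by Lemma 3.1. Hence $\rho_m\ge(1-o(1))pF(H_m)$ on $\mathcal A\cap\mathcal B$.

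Put $Q=mF(H_m)/n$. By Lemma 3.3, $\mathbb EQ^2\le242$. Using Cauchy–Schwarz on $\mathcal A\setminus\mathcal B$ and the bound on $\Pr(\mathcal A^c)$, we obtain

$$\mathbb E\Big|\frac{m\rho_m}{np}-Q\Big|\to0. \tag{7}$$

**Step 4: From the bar to the linear program.** Let $\tilde X_j=(F(X_j)/K)^{1/\beta}$, and let

$$\tilde H=\sup_{u\in\mathcal U}\min_{j\le m}\big(\tilde X_j+\langle u,\xi_j\rangle\big).$$

By (a), $(\tilde X_j/X_j)^\beta\to1$ uniformly on $J=\{j\le m:X_j\le3nx\}$. For $j\notin J$, eventually $\tilde X_j\ge3nx/1.1$.

On $\mathcal A$, restrict the programs for $H_m$ and $\tilde H$ to the constraints indexed by $J$, dropping also the bounds on $h$ and $\|u\|_\infty$. The restricted optimizers satisfy (6) with $1.1x$ in place of $x$. They therefore satisfy all the dropped constraints, so neither value changes. The restricted value is monotone and positively homogeneous in $(X_j)_{j\in J}$. Thus $(\tilde H/H_m)^\beta\to1$, and $F(H_m)=(1+o(1))K\tilde H^\beta$.

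Sort the apartments by $X_j$. The numbers $F(X_j)$ can then be represented as $\Gamma_j/\Gamma_{m+1}$, and the types remain i.i.d. and independent of them. In this representation,

$$\tilde X_j=\Big(\frac{n}{K\Gamma_{m+1}}\Big)^{1/\beta}\Big(1+\frac{a_j}\beta\Big).$$

Since $\Gamma_{m+1}/m\to1$, we conclude that, w.h.p.,

$$Q=(1+o_P(1))\,(1+h_{n,m}/\beta)^\beta . \tag{8}$$

**Step 5: Conclusion.** If $n\to\infty$ and $m\ge m_1$, Lemma 3.6 and (8) give $Q\to1/e$ in probability. The second-moment bound upgrades this to convergence in $L^1$. Together with (7), this proves Lemma 3.7.

If $n$ is fixed, then $h_{n,m}$ is nonincreasing in $m$, at least $-\beta$, and almost surely finite for large $m$. So $Q$ converges in distribution, and $\mathbb EQ$ converges. By (1) and (7), $\lim_m\Pr(E_m)$ exists. Lemma 3.7 identifies it as $(1+o(1))\theta_n$, which proves Theorem 3.5. ∎

## B Proof of Lemma 3.6

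We use the following result (Thrampoulidis et al., 2014, Theorem II.1).

**Convex Gaussian min-max theorem.** Let $S_u,S_w$ be compact convex sets, and let $\chi(u,w)$ be continuous and convex-concave. Let the matrix $\mathbf G$ and the vectors $\mathbf g,\mathbf g'$ have independent standard normal entries. Define

$$\mathrm{PO}=\min_{u\in S_u}\max_{w\in S_w}\big(w^\top\mathbf Gu+\chi\big),\qquad \mathrm{AO}=\min_{u\in S_u}\max_{w\in S_w}\big(\|u\|\mathbf g^\top w+\|w\|\mathbf g'^\top u+\chi\big).$$

Then $\Pr(|\mathrm{PO}-\mu|>t)\le2\Pr(|\mathrm{AO}-\mu|\ge t)$ for all $\mu\in\mathbb R$ and $t>0$.

### B.1 Approximate Feasibility

Fix $y\in\mathbb R$, $\kappa>0$ and an integer $L\ge3$. Put

$$N=Ln,\qquad \ell_j=\ln\max(j/n,1/L),\qquad b=(y-\ell_j)_{j\le N}.$$

For an $N\times n$ matrix $M$ with rows in $\mathcal U$, define

$$f_M(u)=\tfrac1n\|(b-Mu)_+\|^2+\kappa\|u\|^2,\qquad \Phi(M)=\min_{u\in\mathbb R^n}f_M(u).$$

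The minimizer $u^*$ is unique and lies in $\mathcal U$. Since $f_M(0)\le L(|y|+\ln L)^2$, the value $\Phi$ is bounded and $\|u^*\|\le r_0:=(|y|+\ln L)\sqrt{L/\kappa}$.

Let $\Xi$ have rows $\xi_1,\dots,\xi_N$. With $Z$ standard normal, let

$$\psi_L(r)=\int_0^L\mathbb E\big(y-\ln\max(t,1/L)+rZ\big)_+^2\,dt .$$

**Lemma B.1.** *As $n\to\infty$, $\Phi(\Xi)$ converges in probability to*

$$\varphi=\min_{r\ge0}\Big[\big(\sqrt{\psi_L(r)}-r\big)_+^2+\kappa r^2\Big].$$

*Proof.* **Step 1: Gaussian rows.** Let $\Xi'$ have independent standard Gaussian rows in $\mathcal U\cong\mathbb R^{n-1}$. Apply the min-max theorem with $S_u$ the ball of radius $r$ in $\mathcal U$, $S_w=\{w\ge0:\|w\|\le1\}$, and $\chi=b^\top w$. The two values are

$$\min_{\|u\|\le r}\|(b-\Xi'u)_+\|\qquad\text{and}\qquad \min_{0\le s\le r}\big(\|(b+s\mathbf g)_+\|-s\|\mathbf g'\|\big)_+ .$$

After division by $\sqrt n$, the second converges in probability to $\min_{s\le r}(\sqrt{\psi_L(s)}-s)_+$, by the law of large numbers and Lipschitz continuity in $s$. Hence so does the first. By monotonicity and continuity of the limit, the convergence is uniform over $r\le r_0$.

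Squaring, adding $\kappa r^2$ and minimizing over $r\le r_0$ gives $\Phi(\Xi')\to\varphi$, since the minimum defining $\varphi$ is also attained in $[0,r_0]$. Thus $\mathbb E\Phi(\Xi')\to\varphi$.

**Step 2: The minimizer has small coordinates.** We claim that $\|u^*\|_\infty\le n^{-1/8}$ w.h.p. for both matrices. For $\Xi'$, this follows from rotation invariance in $\mathcal U$.

For $\Xi$, let $u^\circ$ minimize $f_\Xi$ subject to $u_1=u_2$, and put $w=(b-\Xi u^\circ)_+$. Then $\|w\|^2\le nf_\Xi(0)=O(n)$. Condition on columns $3,\dots,n$ of $\Xi$. These determine the counts $s_j=\xi_{j1}+\xi_{j2}+2$, and hence $u^\circ$ and $w$. The differences $d_j=\xi_{j1}-\xi_{j2}$ are now independent sums of $s_j$ random signs.

The gradient at $u^\circ$ is orthogonal to the subspace $u_1=u_2$, so

$$\nabla f_\Xi(u^\circ)=-\frac1n\Big(\sum_jw_jd_j\Big)(\mathbf e_1-\mathbf e_2).$$

Strong convexity gives $\|u^*-u^\circ\|\le\|\nabla f_\Xi(u^\circ)\|/(2\kappa)$. Therefore $|u_1^*-u_2^*|\le|\sum_jw_jd_j|/(\kappa n)$. Since $s_j\sim\mathrm{Bin}(n,2/n)$,

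$$\mathbb E(u_1^*-u_2^*)^4\le\frac{3\,\mathbb E[\|w\|^4\max_js_j^2]}{(\kappa n)^4}=O(n^{-2}\ln^2n).$$

Now $u_i^*=\frac1n\sum_l(u_i^*-u_l^*)$, so symmetry and convexity give $\mathbb E\|u^*\|_4^4=O(n^{-1}\ln^2n)$. Markov's inequality proves the claim.

**Step 3: Discretization.** Fix $\varepsilon\in(0,1)$. Let $\mathcal S$ consist of the points of $(\varepsilon/\sqrt n)\mathbb Z^n$ with $\|u\|\le r_0+1$ and $\|u\|_\infty\le2n^{-1/8}$. A volume bound gives $\ln|\mathcal S|=O_\varepsilon(n)$.

Round the coordinates of $u^*$ independently and without bias to adjacent grid values. On the event of Step 2, the result lies in $\mathcal S$. Since $(s+t)_+^2\le s_+^2+2s_+t+t^2$, rounding raises $f_M$ by at most $\varepsilon^2(\|M\|_F^2/n^2+\kappa)$ in expectation. Off that event we use $0\in\mathcal S$. Hence, for $M\in\{\Xi,\Xi'\}$,

$$0\le\mathbb E\min_{\mathcal S}f_M-\mathbb E\Phi(M)\le(L+\kappa)\varepsilon^2+o(1).$$

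For fixed $\tau>0$, the quantity

$$\Phi_\tau(M)=-\frac1{\tau n}\ln\sum_{u\in\mathcal S}e^{-\tau nf_M(u)}$$

is within $O_\varepsilon(1/\tau)$ of $\min_{\mathcal S}f_M$.

**Step 4: Replacing rows.** Change $\Xi$ into $\Xi'$ one row at a time. Replacing row $j$ changes $\mathbb E\Phi_\tau$ by $(\tau n)^{-1}\mathbb E[\ln Y(\xi)-\ln Y(\xi')]$, where

$$Y(z)=\sum_{u\in\mathcal S}\mu(u)\exp\big(-\tau(b_j-\langle u,z\rangle)_+^2\big)\in(0,1]$$

and $\mu$ is a probability measure determined by the other rows. We show that the expected difference of logarithms is $o(1)$, uniformly in $\mu$ and $j$.

Fix $q$ and take any $q$ points of $\mathcal S$. Their inner products with $\xi$ form a sum of $n$ i.i.d. centered vectors of norm $O(n^{-1/8})$. Its covariance is bounded and equals the covariance for $\xi'$. The Lindeberg central limit theorem, applied along subsequences on which the covariance and $b_j$ converge, shows that the expected product of the $q$ exponential factors differs by $o(1)$ between $\xi$ and $\xi'$, uniformly in the points. Averaging over $\mu^{\otimes q}$ gives $\mathbb EY(\xi)^q-\mathbb EY(\xi')^q\to0$ uniformly.

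By polynomial approximation on $[0,1]$, the same holds for $\min(-\ln Y,A)$ in place of $Y^q$, for each fixed $A$. Jensen's inequality gives

$$-\ln Y(z)\le\tau\sum_u\mu(u)(b_j-\langle u,z\rangle)^2 .$$

The right side has bounded second moment under both laws, so truncating at $A$ costs $O(1/A)$. This proves the uniform estimate.

Summing over the $Ln$ rows gives $\mathbb E\Phi_\tau(\Xi)-\mathbb E\Phi_\tau(\Xi')\to0$. Letting $\tau\to\infty$ and then $\varepsilon\to0$ yields $\mathbb E\Phi(\Xi)\to\varphi$.

**Step 5: Concentration.** Deleting row $j$ lowers $\Phi$ by at most $(b_j-\langle u^{(j)},\xi_j\rangle)^2/n$, where $u^{(j)}$ is the minimizer without that row. This vector has norm at most $r_0$ and is independent of $\xi_j$. The Efron–Stein inequality gives $\operatorname{Var}\Phi(\Xi)=O(1/n)$. ∎

### B.2 Dual Solutions Are Spread Out

Let $\omega_j=1+\ln_+(j/n)$.

**Lemma B.2.** *For every $\varepsilon>0$ there is a constant $B$ such that, for all large $n$ and all $m$, the following holds with probability at least $1-\varepsilon$. Every $\lambda\in\mathbb R^m_{\ge0}$ with $\sum_j\lambda_j\xi_j=0$ satisfies*

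$$\|\lambda\|\le\frac B{\sqrt n}\sum_j\lambda_j\omega_j .$$

*Proof.* Pair up the players. For $k\le n/2$, put

$$s_{jk}=\xi_{j,2k-1}+\xi_{j,2k}+2,\qquad d_{jk}=\xi_{j,2k-1}-\xi_{j,2k}.$$

For large $n$, the number of $k$ with $s_{jk}\ge1$ has mean at least $0.4n$. By McDiarmid's inequality, it is below $n/4$ with probability at most $e^{-0.045n}$. So w.h.p. it is at least $n/4$ for every $j\le ne^{n/50}$. Condition on counts $(s_{jk})$ with this property. The $d_{jk}$ are then independent sums of $s_{jk}$ random signs.

Define

$$\Lambda=\Big\{\lambda\ge0:\|\lambda\|=1,\ \sum_j\lambda_j\omega_j\le\sqrt n/B\Big\},\qquad D(\lambda)=\sum_k\Big|\sum_j\lambda_jd_{jk}\Big| .$$

If $\sum_j\lambda_j\xi_j=0$, then $D(\lambda)=0$. It therefore suffices to show that $D>0$ on $\Lambda$.

Indices $j>ne^{n/50}$ have $\omega_j\ge n/50$, so they carry total weight $O(n^{-1/2})$ in any $\lambda\in\Lambda$. Khintchine's inequality gives

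$$\mathbb ED(\lambda)\ge\frac12\sum_k\Big(\sum_j\lambda_j^2s_{jk}\Big)^{1/2}\ge\frac12\sum_k\sum_j\lambda_j^2\,\mathbf 1[s_{jk}\ge1]\ge\frac n{10}.$$

By symmetrization and contraction over the independent columns $k$,

$$\mathbb E\sup_{\Lambda\cup\{0\}}(\mathbb ED-D)\le2\,\mathbb E\sup_{\Lambda\cup\{0\}}\sum_j\lambda_j\zeta_j,$$

where each $\zeta_j$ is a sum of at most $n$ random signs. For $A\ge2$, Hoeffding's inequality gives

$$\sum_j\mathbb E(\zeta_j-A\sqrt n\,\omega_j)_+^2\le2n\sum_je^{-A^2\omega_j/2}\le4n^2e^{-A^2/2}.$$

Split $\zeta_j$ at $A\sqrt n\,\omega_j$ and apply Cauchy–Schwarz to the excess. This shows that

$$\mathbb E\sup_{\Lambda\cup\{0\}}(\mathbb ED-D)\le2An/B+4ne^{-A^2/4}.$$

Choose $A$ and then $B$ so that the right side is at most $\varepsilon n/20$. By Markov's inequality, $D>0$ on $\Lambda$ with conditional probability at least $1-\varepsilon/2$. ∎

### B.3 Completing the Proof

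Write $h=h_{n,m}$. Since $\int_0^\infty(z-\ln t)_+^2\,dt=2e^z$,

$$\psi_L(r)\uparrow2e^{y+r^2/2}\qquad(L\to\infty). \tag{9}$$

**Upper bound.** Fix $y>-1$ and $\varepsilon>0$. The limit in (9) exceeds $r^2$ for every $r$. Also $\psi_L\ge\psi_3$, and $\psi_3(r)/r^2\to3/2$ as $r\to\infty$. By Dini's theorem, for all large $L$,

$$\delta_L:=\inf_{r\ge0}\big(\sqrt{\psi_L(r)}-r\big)>0.$$

Thus $\varphi\ge\delta_L^2$ for every $\kappa$.

By symmetrization and contraction, the expected supremum over the unit ball of $\mathcal U$ of $\sum_{j\le N}(\mathbb E\langle u,\xi_j\rangle_--\langle u,\xi_j\rangle_-)$ is at most $2\sqrt{Nn}$. By (5) and Markov's inequality, with probability at least $1-16/\sqrt L$,

$$\sum_{j\le N}\langle u,\xi_j\rangle_-\ge N\|u\|/8\qquad\text{for all }u\in\mathcal U. \tag{10}$$

Since $\beta\to\infty$, $\Gamma_j/j\to1$ and $a_j$ is increasing in $j$, w.h.p. $a_j\le\ell_j+\varepsilon$ for all $j\le N$. Also $m\ge N$ eventually.

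Suppose that these events hold and $h>y+\varepsilon$. Then some $u\in\mathcal U$ has $\langle u,\xi_j\rangle\ge b_j\ge-1-\ln L$ for all $j\le N$. By (10), $\|u\|\le8(1+\ln L)$, so

$$\Phi(\Xi)\le64\kappa(1+\ln L)^2 .$$

Choose $\kappa$ so that the right side is below $\delta_L^2/2$. By Lemma B.1, this inequality then has probability $o(1)$. Hence $\limsup\Pr(h>y+\varepsilon)\le16/\sqrt L$. Letting $L\to\infty$ proves the upper bound.

**Lower bound.** Fix $\varepsilon\in(0,1)$, and take $B$ from Lemma B.2. Let $L\ge16B^2$, $y=-1$ and $\kappa=1/L$. By (9), $\psi_L(\sqrt2)\le2$, so $\varphi\le2/L$.

Let $u^*$ minimize $f_\Xi$, and put $z_j=(-1-\ell_j-\langle u^*,\xi_j\rangle)_+$ for all $j\le m$. By Lemma B.1, w.h.p.

$$\|u^*\|^2\le3\qquad\text{and}\qquad\sum_{j\le N}z_j^2\le3n/L .$$

The types with $j>N$ are independent of $u^*$. For $u\in\mathcal U$ with $\|u\|^2\le3$,

$$\mathbb Ee^{-2\langle u,\xi\rangle}=\Big(\frac1n\sum_ie^{-2u_i}\Big)^n\le\exp\sum_i\big(e^{-2u_i}-1+2u_i\big)=O(1).$$

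Since $s_+\le e^s$, the conditional expectation of $\sum_{j>N}z_j^2$ is $O\big(\sum_{j>N}(n/j)^2\big)=O(n/L)$. Thus $\|z\|\le2\sqrt n\,L^{-1/4}$ with probability $1-O(L^{-1/2})-o(1)$.

Next let $z'_j=(\ell_j-\varepsilon-a_j)_+$. Since $a_j\ge\ln(\Gamma_j/n)$,

$$z'_j\le\ln_+\frac n{Lj}+\Big(\ln\frac j{\Gamma_j}-\varepsilon\Big)_+ .$$

The first sequence has squared norm at most $2n/L$. The second does not depend on $n$ and almost surely has finitely many nonzero terms. So $\|z'\|\le2\sqrt{n/L}$ w.h.p.

Suppose that these bounds and the conclusion of Lemma B.2 hold, and that $h\le-1$. By linear programming duality, there is a probability vector $\lambda$ with $\sum_j\lambda_j\xi_j=0$ and $\sum_j\lambda_ja_j=h$. Let $\sigma=\sum_j\lambda_j\omega_j$. From $\omega_j\le1+\ln L+\ell_j$ we get

$$\sigma\le1+\ln L+h+\varepsilon+\|\lambda\|\|z'\|\le1+\ln L+\frac{2B\sigma}{\sqrt L}.$$

Hence $\sigma\le2(1+\ln L)$, and $\|\lambda\|\le2B(1+\ln L)/\sqrt n$. Finally,

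$$h=\sum_j\lambda_j\big(a_j+\langle u^*,\xi_j\rangle\big)\ge-1-\varepsilon-\|\lambda\|\big(\|z\|+\|z'\|\big)\ge-1-\varepsilon-\frac{8B(1+\ln L)}{L^{1/4}} .$$

Letting $L\to\infty$ gives $\limsup\Pr(h<-1-2\varepsilon)\le\varepsilon$. Since $\varepsilon$ was arbitrary, Lemma 3.6 follows. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 4.2

We use the following known fact. The least cost of an $n\times n$ assignment with i.i.d. costs, either uniform on $[0,1]$ or exponential with mean $1$, tends to $\pi^2/6$ in probability (Aldous, 2001, with the concentration bound of Talagrand, 1995).

**Step 1: Pooling.** Fix $q\ge2$, and let

$$\sigma_q=\frac{\pi^2}6+\sum_{r=2}^qr\ln\frac r{r-1}.$$

We claim that the $qn$ rooms of the first $q$ apartments can be distributed, $q$ per player, at total cost at most $\sigma_q+o_P(1)$.

Replace each cost $c$ by the larger exponential cost $-\ln(1-c)$. In rounds $r=q,q-1,\dots,2$, let the players in turn take their cheapest remaining room. By memorylessness, a pick from $s$ rooms costs the same as that player's previous pick (zero initially), plus an independent exponential of mean $1/s$. The increments of round $r$ therefore total $\ln\frac r{r-1}+o_P(1)$.

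After these rounds, the excesses of the remaining $n\times n$ costs over each player's last pick are i.i.d. exponential. Assign these rooms optimally, at excess cost $\pi^2/6+o_P(1)$. Each increment of round $r$ is paid $r$ times in all, which proves the claim.

For $u\in\mathcal U$, the sum $\sum_{j\le q}g_j(u)$ is at most the cost of this distribution, because each $u_i$ is counted $q$ times. By Lemma 3.1, simultaneously for all $m\ge q$,

$$\text{a winner }j\text{ in }[m]\text{ has }C_j\le\sigma_q/q+o_P(1). \tag{11}$$

**Step 2: A lower tail bound.** Following the reduction idea of Lazarus (1993), we show that $\Pr(C<1.02)=e^{-\Omega(n)}$. Each of the following holds with probability $1-e^{-\Omega(n)}$:

- All room minima are at most $1/2$.
- $X\ge0.99$. Indeed, $X$ has mean $n/(n+1)$ and is a sum of $n$ independent nonnegative variables with second moments at most $2/n^2$.
- At least $n/3$ players attain no room minimum, by McDiarmid's inequality.

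Condition on the room minima and the players who attain them, and suppose these three events hold. The other costs are independent, with densities at most $2$. Each player who attains no minimum therefore exceeds every room's minimum by at least $1/(4n)$ with probability at least $1/2$, independently. With probability $1-e^{-\Omega(n)}$ there are at least $n/8$ such players, and then $C\ge X+1/32>1.02$.

**Step 3: The range $m\le n^2$.** Since $\sigma_q/q\to1$, we can fix $q$ with $\sigma_q/q<1.01$. By Step 2, w.h.p. $C_j\ge1.02$ for all $j\le n^2$. So (11) excludes $q\le m\le n^2$.

For $2\le m<q$, apply (11) with two apartments. We have $\sigma_2/2=\pi^2/12+\ln2<1.52$, whereas $C_1,\dots,C_q>1.6$ w.h.p.

**Step 4: The range $n^2<m\le\lceil e^{n^3}\rceil$.** Let $0<y<1$. Conditioned on $\sum_kc_k\le y$, each $c_k$ has the law of $yB$ with $B\sim\mathrm{Beta}(1,n)$. By concavity,

$$\mathbb E\ln(1-yB)\ge y\,\mathbb E\ln(1-B)=-y/n .$$

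Apply Jensen's inequality in (3), and use $p\le e\sqrt n\,e^{-n}$. This gives

$$F(y)\ge\frac{y^ne^{-ny}}p\ge\frac{y^ne^{n(1-y)}}{e\sqrt n}.$$

Set $y_0=1-n^{-1/2}$. Then $F(y_0)=\Omega(n^{-1/2})$, so Lemma 3.3 and Markov's inequality give $H_{n^2}\le y_0$ w.h.p. Moreover, for $y\le y_0$,

$$\Pr(C\le y)\le y^n\le e\sqrt n\,e^{-\sqrt n}F(y).$$

By (2) and Lemma 3.3, the probability that $H_{n^2}\le y_0$ and some $W_m$ in this range occurs is at most

$$e\sqrt n\,e^{-\sqrt n}\sum_{m\le\lceil e^{n^3}\rceil}\frac{11n}m=O\big(n^{9/2}e^{-\sqrt n}\big).$$

Together with Step 3 and (1), this proves the lemma. ∎

### C.2 Proof of Theorem 4.3

Since $T$ is nondecreasing in $m_0$, we may take $m_0=2$. We use the notation of Appendix A.3 with $n$ fixed and $\beta=n$.

**Step 1: The bar of the unbalanced apartments.** Let $(H'_m,u')$ be the optimum of Definition 3.2 for the unbalanced apartments among $3,\dots,m$. Repeat the argument of Appendix A.2, with balanced apartments imposing no constraint. It shows that apartment $m+1$ is unbalanced and violates this optimum with probability at most $n/(m-1)$.

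The event $\mathcal A$, formed from apartments $3,\dots,m$, involves only unbalanced types and fails with probability $o(m^{-2})$. On this event, (6) holds for $(H'_m,u')$. The conditional probability of an unbalanced violation is then

$$(1-p)\,\mathbb E_\xi\big[F(H'_m-\langle u',\xi\rangle)\mid\xi\ne0\big]\ge(1-o(1))(1-p)F(H'_m).$$

Here we used condition (a), the convexity of $y\mapsto y_+^n$, and $\mathbb E[\xi\mid\xi\neq0]=0$. Therefore

$$\mathbb EF(H'_m)\le\frac{n+o(1)}{(1-p)m}. \tag{12}$$

**Step 2: A starting event.** Fix $\eta\in(0,1/2)$. Let $\mathcal I$ be the event that $\xi_1=-\xi_2=\mathbf e_1-\mathbf e_2$, that $X_1,X_2\le\eta$, and that all costs in these two apartments other than the room minima exceed $1/2$. This event has positive probability and is independent of the later apartments.

On $\mathcal I$ we have $H_2\le\eta<C_1,C_2$, so $E_2$ fails by (2). Moreover, $W_{m+1}$ requires

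$$C_{m+1}\le y_m:=\min(\eta,H'_m).$$

**Step 3: Unbalanced winners.** By (4), for $y<1$,

$$\Pr(C\le y,\ \xi\ne0)=\Pr(C\le y)-pF(y)\le n^2y^{n+1}.$$

Let $\mathcal N$ be the event that no unbalanced apartment $m+1\ge3$ has $C_{m+1}\le y_m$. Then $\Pr(\mathcal N^c)\le n^2\sum_m\mathbb Ey_m^{n+1}$. Uniformly in $\eta$,

$$\mathbb Ey_m^{n+1}\le x^{n+1}+o(m^{-2})=O\big(m^{-(1-\frac1{4n})(1+\frac1n)}\big),$$

which is summable. By dominated convergence, $\Pr(\mathcal N)\to1$ as $\eta\to0$.

**Step 4: Balanced winners.** Among apartments $3,4,\dots$, condition on which are balanced and on all costs in the unbalanced ones. This determines $\mathcal N$ and every $y_m$. The balanced apartments have independent values $C=X$ with law $F$. Hence

$$\Pr(T>M\mid\mathcal I)\ge\mathbb E\Big[\mathbf 1_{\mathcal N}\prod_{\substack{2\le m<M\\ \xi_{m+1}=0}}\big(1-F(y_m)\big)\Big].$$

Apply Jensen's inequality conditionally on $\mathcal N$, together with $-\ln(1-z)\le z/(1-z)$ and the independence of $\xi_{m+1}$ from $y_m$. This gives

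$$\Pr(T>M\mid\mathcal I)\ge\Pr(\mathcal N)\exp\Big(-\frac{p\sum_{2\le m<M}\mathbb EF(y_m)}{\Pr(\mathcal N)\,(1-F(\eta))}\Big).$$

By (12), the right side is $\Omega(M^{-\gamma})$ once $\eta$ is small enough.

Finally, both $p$ and $np$ decrease with $n$, and $np/(1-p)=6/7$ at $n=3$. We may thus take $\gamma<1$, and $\mathbb ET=\sum_{M\ge0}\Pr(T>M)=\infty$. ∎
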